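\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\def\eps{\epsilon}
\def\R{\mathbb{R}}
\def\Id{\mathrm{Id}}
\def\OPT{\mathrm{OPT}}
\def\cost{\operatorname{cost}}
\def\poly{\operatorname{poly}}
\def\tr{\operatorname{tr}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\linspan}[1]{\operatorname{span}\left(#1\right)}
\newcommand{\inner}[2]{\left\langle #1, #2\right\rangle}

\title{Subspace approximation without extra outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In subspace approximation with outliers, we are given $n$ points in $\R^d$ and integers $k$ and $z$, and we look for the $k$-dimensional subspace with the least squared error on its nearest $n-z$ points. Deshpande and Pratap asked how many dimensions an efficient algorithm needs to come within $1+\eps$ of this error without discarding any extra point, assuming that the inliers carry a $\delta$ fraction of the total error. They proposed a bound nearly logarithmic in $1/\delta$, whereas other known algorithms need about $k/\delta$ dimensions.

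We show that the answer lies in between, and is governed by the number $K \geq k$ with
\[
\ln K \cdot \ln (K/k) = \ln k \cdot \ln(1/\delta).
\]
In particular, $K \leq k\exp\sqrt{\ln k \ln(1/\delta)}$. For every fixed $\eta>0$, we give a $(1+\eps)$-approximation that discards exactly $z$ points, uses $K (k/\delta)^{\eta} \poly(1/\eps)$ dimensions, and runs in time $nd \cdot \poly(k/\eps\delta)$. For $\delta \leq k^{-2}$, the exponent in this bound is optimal under the hypergraph Dense versus Random conjecture. The same dimension bound holds for $\ell_p$ error with $p \geq 2$ and for affine subspaces, and it holds within a factor $\sqrt{k}$ for general M-estimators, up to an additive $O(k \log n)$. We also show that efficiently computable weak coresets for this problem cannot have size $\poly(k)\,\delta^{-1+\eta}$ unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction} \label{sec:intro}
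Fitting a low-dimensional subspace to points $x_1, \dotsc, x_n \in \R^d$ is well understood when every point counts. The singular value decomposition (SVD) minimizes the sum of squared distances. For the sum of $p$-th powers of distances, one can sample $\poly(k/\eps)$ points whose span contains a $(1+\eps)$-approximate $k$-dimensional subspace \cite{SV12,DV07}. Such a sample is called a \emph{weak coreset}. Its whole span is a \emph{bi-criteria} solution, which has nearly optimal error but more than $k$ dimensions. Similar results hold for M-estimators \cite{CW15}.

The problem is much harder when $z$ of the points may be discarded, where $1 \leq z < n$. For a subspace $W$, let $\cost(W)$ be the sum of the $n-z$ smallest among the numbers $d(x_i,W)^p$. We write
\[
\OPT = \min_{\dim V \leq k} \cost(V) \qquad \text{and} \qquad \OPT_0 = \min_{\dim V \leq k} \sum_{i=1}^n d(x_i,V)^p
\]
for the optimal errors with and without outliers. Deciding whether $\OPT=0$ is NP-hard \cite{Kha95}, and the gap version is Small Set Expansion-hard \cite{HM13}. Efficient algorithms for worst-case inputs therefore tend to discard more than $z$ points \cite{BK18,GSSV25}. For $p=2$, Bhaskara and Kumar \cite{BK18} obtain error $(1+\eps)\OPT$ by discarding $(1+\gamma)z$ points and using $O(k\eps^{-6}(\log(n/z)+1/\gamma))$ dimensions.

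Deshpande and Pratap \cite{DP20} asked what can be done with no extra outliers. They assume that an optimal subspace $V^*$ satisfies
\begin{equation} \label{eq:assume}
\cost(V^*) \geq \delta \sum_{i=1}^n d(x_i,V^*)^p,
\end{equation}
where $\delta$ may be polynomially small. This implies $\OPT \geq \delta\, \OPT_0$. Under this assumption, one can run the algorithm of \cite{BK18} with $\gamma=\eps\delta$, add the top $k$ singular vectors, and take back the nearest $\gamma z$ discarded points at a cost of at most $\gamma\,\OPT_0$. The resulting dimension is at least of order $k/\delta$. To our knowledge, this is the best dependence on $\delta$ established so far.

Theorem 12 of \cite{DP20} states something much stronger, namely a weak coreset of size $\poly(k/\eps)\log(1/\delta)\log\log(1/\delta)$. Its proof has a gap, which first appears in the induction for Theorem 4 of that paper. A round of sampling bounds the new error \emph{over the inliers} in terms of the old error \emph{over all the points}, and the induction substitutes the first quantity for the second. We show that the gap cannot be repaired unless $\mathrm{NP}=\mathrm{RP}$. This leaves the question of \cite{DP20} open. How many dimensions are needed under \eqref{eq:assume}?

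Our answer comes from the log-density method, introduced for Densest $k$-Subgraph by Bhaskara et al.\ \cite{BCCFV10}. The closest earlier work is that of Chlamt\'a\v{c}, Dinitz and Makarychev \cite{CDM17} on Minimum $k$-Union, which is the noiseless version of our problem with only coordinate subspaces allowed. Their algorithm alternately shrinks a family of sets to those containing a guessed element, and grows it to the sets that intersect it. We borrow this outline. Arbitrary points have no elements or intersections, and the inliers are only near a subspace, so our work is to find geometric versions of both steps that lose only $1+\eps$ in the distances.

\section{Our contributions}
For real $k,\rho \geq 1$, put $a = \ln k$ and $b = \ln \rho$, and define
\[
K(k,\rho) = \exp\left(a/2+\sqrt{a^2/4+ab}\right).
\]
This number satisfies $\ln K \cdot \ln(K/k)=ab$ and $\sqrt{k}\, e^{\sqrt{ab}} \leq K \leq k\, e^{\sqrt{ab}}$. If $\rho = k^{\theta(\theta-1)}$ with $\theta \geq 1$, then $K = k^{\theta}$.

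\begin{itemize}
\item For fixed $p \geq 2$ and $\eta>0$, we find a subspace $W$ of dimension $K(k,1/\delta)\,(k/\delta)^{\eta}\poly(1/\eps)$ with
\[
\cost(W) \leq (1+\eps)\,\OPT+\eps\delta\,\OPT_0
\]
(Theorem \ref{thm:main}). This holds for every input, and under \eqref{eq:assume} it is a $(1+2\eps)$-approximation with exactly $z$ outliers. The dimension does not depend on $n$, $d$ or $z$. For $p=2$, the running time is linear in $n$ and $d$. For example, $\delta=k^{-2}$ needs about $k^2$ dimensions instead of $k^3$, and $\delta=k^{-20}$ needs about $k^5$ instead of $k^{21}$.

\item The exponent is optimal. For every $\theta \geq 2$ and $\delta=k^{-\theta(\theta-1)}$, dimension $k^{\theta+\eta}$ suffices for a $(1+\eps)$-approximation, while no efficient algorithm gets any constant factor with dimension $k^{\theta-\eta}$ (Theorem \ref{thm:lower}). The lower bound assumes the hypergraph Dense versus Random conjecture of \cite{CDM17}. We do not prove a matching lower bound for $\delta>k^{-2}$.

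\item For $1 \leq p<2$ and for M-estimators such as those of Huber and Tukey, we prove the same guarantee with $k\exp\sqrt{\ln k\ln(1/\delta)}$ in place of $K(k,1/\delta)$ and $O(k\log n)$ further dimensions (Theorem \ref{thm:m-est}). We also get a multiplicative approximation for affine subspaces (Theorem \ref{thm:affine}).

\item Weak coresets behave differently from bi-criteria solutions. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm finds one of size $\poly(k)\,\delta^{-1+\eta}$ under \eqref{eq:assume} (Theorem \ref{thm:coreset}).
\end{itemize}

We count arithmetic operations and treat the SVD as a polynomial-time primitive. The polynomials hidden in $\poly(\cdot)$ may depend on the fixed constants, such as $p$ and $\eta$. Repeated points count as distinct, and $P_W$ is the orthogonal projection onto $W$. The function $K$ is monotone, with $k \leq K(k,\rho) \leq k\rho$. For $t \geq 1$ and $0<\eta \leq 1$, it satisfies
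\begin{equation} \label{eq:stable}
K(k,t\rho) \leq t\,K(k,\rho) \qquad \text{and} \qquad K(tk,t\rho) \leq K(k,\rho)\,(k\rho)^{\eta}\,t^{3/\eta}.
\end{equation}
The first bound holds because $\partial \ln K/\partial b \leq 1$. For the second, adding $g = \ln t$ to both $a$ and $b$ increases $\ln K$ by at most $2g+\sqrt{3g(a+b)/2} \leq \eta(a+b)+3g/\eta$.

\section{Warm-up: finding a flat set by shrinking} \label{sec:warmup}
We begin with a simpler problem, which we will later solve on a small sample of the input. Let $0<\eps \leq 1/10$, let $L \geq 1$, and let $m$ be a positive integer. We are given a set $X$ of $N$ points. An unknown set $I \subseteq X$ of $m$ \emph{inliers} lies within distance $1$ of an unknown subspace $V$ of dimension at most $k$.

Call a nonempty set $T \subseteq X$ \emph{flat} if $|T| \leq m$ and all its points lie within distance $(1+\eps)^2$ of some subspace of dimension at most $|T|/L$. Our goal is to find any flat set. It need not contain inliers. We collect the lower-order losses in one number $\Gamma$, and assume that
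\begin{equation} \label{eq:gamma}
\Gamma \geq 64\,L\,(1+\log_2 m)/\eps^2.
\end{equation}

\subsection{Reweighting and rounding}
The first lemma splits a set into a part that is close to a small subspace and a part that can be spread out evenly. The procedure is a regularized form of the leverage score reweighting of Cohen et al.\ \cite{CLMMPS15}.

\begin{lemma} \label{lemma:reweight}
Given $S \subseteq X$ and $\lambda>0$, we can find a partition $S = S^0 \cup S^1$ and vectors $\phi_x$, for $x \in S^1$, with the following properties.
\begin{enumerate}
\item[(i)] $S^0$ lies within distance $(1+\eps)^2$ of a subspace of dimension at most $4|S|/(\eps\lambda)$.
\item[(ii)] $\norm{\phi_x}^2 \leq 2$ for all $x \in S^1$, and $\sum_{x \in S^1} \phi_x\phi_x^T \preceq \lambda\,\Id$.
\item[(iii)] For every subspace $U$, there is a subspace $U'$ with $\dim U' \leq \dim U$ such that $\norm{P_{U'}\phi_x}^2 \geq \eps/2$ for all $x \in S^1$ with $d(x,U)^2 \leq 1+\eps/2$.
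\end{enumerate}
The running time is $\poly(|S|,d,1/\eps) \cdot \log(2+\max_x \norm{x})$.
\end{lemma}
\begin{proof}
Keep weights $w_x$, initially $1$, and put
\[
C = \sum_{x \in S} w_x\, xx^T, \qquad Q = \lambda(C+\lambda\,\Id)^{-1}, \qquad s_x = w_x\, x^TQx.
\]
While some $x$ has $s_x>(1+\eps)^2$, divide $w_x$ by $1+\eps$. Since $s_x \leq w_x\norm{x}^2$, this happens $O(\eps^{-1}\log(2+\norm{x}))$ times for each $x$. Every update increases $Q$ in the positive semidefinite order. Hence a point whose weight has been reduced satisfies $s_x \geq 1+\eps$ from then on. At the end, let $S^0=\{x : w_x=1\}$, and let $\phi_x=\sqrt{w_x}\,Q^{1/2}x$ for the other points.

We have $\norm{\phi_x}^2=s_x \leq 2$ and $\sum \phi_x\phi_x^T \preceq Q^{1/2}CQ^{1/2} = \lambda(\Id-Q)$, which gives (ii).

Next, $\lambda\tr(\Id-Q)=\sum_x s_x \leq 2|S|$. Let $U_0$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/(1+\eps)$. Each of them contributes at least $\eps/2$ to $\tr(\Id-Q)$, so $\dim U_0 \leq 4|S|/(\eps\lambda)$. Every $x \in S^0$ has $d(x,U_0)^2 \leq (1+\eps)\,x^TQx \leq (1+\eps)^3$. This gives (i).

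For (iii), take $U'=Q^{1/2}U$. The map $\sqrt{w_x}\,Q^{1/2}$ is a contraction, so $d(\phi_x,U') \leq d(x,U)$. Thus $\norm{P_{U'}\phi_x}^2 \geq (1+\eps)-(1+\eps/2)$.
\end{proof}

The second lemma rounds weights to sets. It uses a sorting argument familiar from compressed sensing \cite{CRT06}. We write $\omega(J)=\sum_{x \in J}\omega(x)$.

\begin{lemma} \label{lemma:blocks}
Let $\omega: Y \rightarrow [0,1]$ satisfy $\omega(Y) \leq A$, where $A \geq 1$. We can partition $Y$ into blocks of size at most $2A$ so that, for every $J \subseteq Y$, some block contains at least $\omega(J)/2$ points of $J$.
\end{lemma}
\begin{proof}
Sort $Y$ by decreasing weight and cut it into consecutive blocks $Y_1,Y_2,\dotsc$ of size $\lceil A\rceil$, the last possibly smaller. Let $\omega_j$ be the largest weight in $Y_j$. Then $\omega_1 \leq 1$ and $\omega_{j+1} \leq \omega(Y_j)/\lceil A\rceil$, so $\sum_j \omega_j \leq 2$. Therefore $\omega(J) \leq \sum_j \omega_j |J \cap Y_j| \leq 2\max_j |J \cap Y_j|$.
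\end{proof}

\subsection{Peeling and shrinking}
A set with at most $m$ points can be searched directly. We call this \emph{peeling}.

\begin{lemma} \label{lemma:peel}
Given $S \subseteq X$ with $|S| \leq m$, we can either find a flat set or conclude that every subspace $U$ satisfies
\begin{equation} \label{eq:indep}
\left|\{x \in S : d(x,U)^2 \leq 1+\eps/2\}\right| \leq \Gamma \dim U.
\end{equation}
In particular, we find a flat set whenever $|S \cap I|>k\Gamma$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemma:reweight} with $\lambda=8L/\eps$. The subspace in (i) has dimension at most $|S|/2L$. If $|S^0| \geq |S|/2$, then $S^0$ is flat. Otherwise, set $S^1$ aside as a layer and repeat with $S^0$, until nothing is left. There are at most $1+\log_2 m$ layers. If a layer contains $t$ of the points counted in \eqref{eq:indep}, then (ii) and (iii) give $t\eps/2 \leq \lambda\dim U$. Sum over the layers and use \eqref{eq:gamma}.
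\end{proof}

A larger set must first be \emph{shrunk}. Once its points have been spread out, a typical pair has squared inner product about $1/m$, whereas a typical pair of inliers has about $1/k$. So we guess an inlier and keep the points correlated with it. Dvir, Saraf and Wigderson \cite{DSW14} use correlations after a rescaling in a similar spirit.

\begin{lemma} \label{lemma:shrink}
Given $S \subseteq X$ with $|S|>m$, we can either find a flat set or list at most $N^2+1$ subsets of $S$ with the following property. For every $J \subseteq I$, some listed set $S'$ satisfies
\begin{enumerate}
\item[(a)] $|S'| \leq m$ and $|S' \cap J| \geq |S \cap J|/2$, or
\item[(b)] $|S'| \leq \Gamma|S|/m$ and $|S' \cap J| \geq |S \cap J|/(k\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemma:reweight} with $\lambda=4L|S|/(\eps m)$, and note that $2 \leq \lambda \leq \Gamma|S|/m$. The subspace in (i) has dimension at most $m/L$. If $|S^0| \geq m$, then any $m$ points of $S^0$ form a flat set. Otherwise, list $S^0$. For each $y \in S^1$, define $\omega_y(x)=\inner{\phi_x}{\phi_y}^2/4$ on $S^1$. By (ii), these weights are at most $1$ and add up to at most $\lambda/2$. List the blocks given by Lemma \ref{lemma:blocks}. They have size at most $\lambda$.

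If $S^0$ does not satisfy (a), then $T=S^1 \cap J$ has more than $|S \cap J|/2$ points. Let $G=\sum_{x \in T}\phi_x\phi_x^T$, and take $V'$ from (iii) applied to $V$. Then $\eps|T|/2 \leq \tr(P_{V'}G) \leq \sqrt{k}\norm{G}_F$, and hence
\[
\sum_{y \in T}\omega_y(T) = \frac{\norm{G}_F^2}{4} \geq \frac{\eps^2|T|^2}{16k}.
\]
So some $y$ has $\omega_y(T) \geq \eps^2|T|/16k$. One of its blocks contains at least $\eps^2|S \cap J|/64k$ points of $J$, and satisfies (b).
\end{proof}

\begin{theorem} \label{thm:warmup}
Let $c \geq 1$ be an integer. If $m>(k\Gamma)^c$ and $m \geq k\Gamma^2(N/m)^{1/c}$, then we can find a flat set with $N^{O(c)}$ applications of Lemmas \ref{lemma:peel} and \ref{lemma:shrink}.
\end{theorem}
\begin{proof}
Start with the list $\{X\}$. For $c-1$ rounds, replace every set of size more than $m$ by the sets from Lemma \ref{lemma:shrink}. Then cut every set $S$ into $\lceil |S|/m\rceil$ pieces of size at most $m$, and peel each piece.

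Suppose that shrinking finds no flat set, and follow the sets promised by Lemma \ref{lemma:shrink} for $J=I$. The last one, $S$, has at least $m/(k\Gamma)^{c-1}>k\Gamma$ inliers. If $|S| \leq m$, peeling succeeds. Otherwise, all $c-1$ steps were of type (b), so $|S| \leq N(\Gamma/m)^{c-1}$. There are at most $2|S|/m$ pieces, and one of them has at least
\[
\frac{m}{(k\Gamma)^{c-1}} \cdot \frac{m}{2N}\left(\frac{m}{\Gamma}\right)^{c-1} = \frac{m^c\,(m/N)}{2\,k^{c-1}\,\Gamma^{2c-2}} \geq \frac{k\Gamma^2}{2} > k\Gamma
\]
inliers. Peeling succeeds on that piece.
\end{proof}

\section{$\ell_p$ subspace approximation with outliers} \label{sec:lp}
Ignoring $\Gamma$, Theorem \ref{thm:warmup} needs $m \geq \max\{k^c,k\rho^{1/c}\}$, where $\rho=N/m$. This matches $K(k,\rho)=k^{\theta}$ only when $\theta$ is an integer. Otherwise, the last shrinking step overshoots and leaves too few inliers. We now add a step that grows a small set again.

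\subsection{Growing a set}
We keep the setting of Section \ref{sec:warmup}, and assume in addition that some $\Lambda \geq 1$ satisfies
\begin{equation} \label{eq:spectral}
\sum_{x \in X} xx^T \preceq \Lambda\,\Id, \qquad \Gamma \geq 576\ln(1+\Lambda)/\eps^2, \qquad m \geq k\Gamma.
\end{equation}
To grow $S$, we collect the points that have a large projection onto $\linspan{S}$. Each inlier in $S$ should bring in about $m/k$ others. This can fail for inliers that point in unusual directions, so we first pass to a subset in which every point is well explained by the whole subset. It plays the role of a subgraph of large minimum degree, and is used only in the analysis.

\begin{lemma} \label{lemma:core}
Let $\mu=\eps m/(8k\ln(1+\Lambda))$. There is a nonempty $J \subseteq I$ such that the matrix $A=\mu\,\Id+\sum_{x \in J}xx^T$ satisfies $\mu\,x^TA^{-1}x \leq 1+\eps/8$ for all $x \in J$.
\end{lemma}
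\begin{proof}
By \eqref{eq:spectral}, $\mu \geq 1$. Put $f(J)=\ln\det(\Id+\mu^{-1}\sum_{x \in J}xx^T)$. The top $k$ eigenvalues of $\sum_{x \in I}xx^T$ are at most $\Lambda$, and the others add up to at most $\sum_{x \in I}d(x,V)^2 \leq m$. Hence
\[
f(I) \leq k\ln(1+\Lambda)+m/\mu=(1+\eps/8)\,|I|/\mu.
\]
Let $J$ be a minimal nonempty subset of $I$ with $f(J) \leq (1+\eps/8)|J|/\mu$. By minimality and $f(\emptyset)=0$, every $x \in J$ has $f(J)-f(J \setminus \{x\}) \leq (1+\eps/8)/\mu$. By the matrix determinant lemma, this difference equals $-\ln(1-x^TA^{-1}x)$, which is at least $x^TA^{-1}x$.
\end{proof}

Fix this set $J$ for the rest of the subsection.

\begin{lemma} \label{lemma:grow}
Given a nonempty $S \subseteq X$ that satisfies \eqref{eq:indep}, we can list at most $N$ subsets of $X$ such that one of them, $S'$, has
\[
|S'| \leq 2\Lambda\,|S| \qquad \text{and} \qquad |S' \cap J| \geq \frac{2m}{k\Gamma^2}\,|S \cap J|.
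\]
\end{lemma}
\begin{proof}
Let $W=\linspan{S}$, write $x_W=P_Wx$, and put $\omega(x)=\min\{1,\norm{x_W}^2\}$. Then $\omega(X) \leq \Lambda\dim W \leq \Lambda|S|$. List the blocks given by Lemma \ref{lemma:blocks}. It remains to bound $\omega(J)$ from below.

Consider the operators $A_W=\mu\,\Id_W+\sum_{x \in J}x_Wx_W^T$ and $Q=\mu A_W^{-1} \preceq \Id_W$ on $W$. We have $x^TA^{-1}x=\max_u\,(2\inner{u}{x}-u^TAu)$, and the same maximum over $u \in W$ equals $x_W^TA_W^{-1}x_W$. Therefore, by Lemma \ref{lemma:core},
\begin{equation} \label{eq:score}
x_W^TQx_W \leq \min\{1+\eps/8,\ \norm{x_W}^2\} \leq 2\,\omega(x) \qquad \text{for all } x \in J.
\end{equation}
Let $U \subseteq W$ be spanned by the eigenvectors of $Q$ with eigenvalue below $1/(1+\eps/8)$. Summing \eqref{eq:score} over $J$ gives
\[
2\,\omega(J) \geq \tr\big(Q(A_W-\mu\,\Id_W)\big)=\mu\tr(\Id_W-Q) \geq \frac{\mu\eps}{9}\dim U.
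\]
Every $x \in S \cap J$ lies in $W$, so \eqref{eq:score} also gives
\[
d(x,U)^2 \leq (1+\eps/8)\,x^TQx \leq (1+\eps/8)^2 \leq 1+\eps/2.
\]
Thus $\dim U \geq |S \cap J|/\Gamma$ by \eqref{eq:indep}. It follows that some block contains at least
\[
\frac{\omega(J)}{2} \geq \frac{\mu\eps\,|S \cap J|}{36\,\Gamma}=\frac{\eps^2 m\,|S \cap J|}{288\,k\Gamma\ln(1+\Lambda)} \geq \frac{2m}{k\Gamma^2}\,|S \cap J|
\]
points of $J$.
\end{proof}

We now grow small sets and shrink large ones. The following potential argument is the source of the function $K$.

\begin{theorem} \label{thm:flat}
Assume \eqref{eq:gamma} and \eqref{eq:spectral}, and let $h=\ln(2k\Gamma\Lambda)/\ln\Gamma$. If $m \geq \Gamma^2K(k\Gamma,2\Lambda)$, then we can find a flat set with $N^{O(h^2)}$ applications of Lemmas \ref{lemma:peel}, \ref{lemma:shrink} and \ref{lemma:grow}.
\end{theorem}
\begin{proof}
Build a search tree from every singleton $\{x\}$, $x \in X$. If a node $S$ has more than $m$ points, its children come from Lemma \ref{lemma:shrink}. Otherwise we peel $S$, and if that finds no flat set, its children come from Lemma \ref{lemma:grow}. We process all nonempty nodes up to depth $(h+1)^2$.

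Suppose that no flat set is found. Start from a singleton in $J$ and follow the children promised by the two lemmas. This gives a path with more than $(h+1)^2$ steps, and all its sets meet $J$. Consider
\[
\Phi(S)=\frac{\ln|S \cap J|}{\ln(k\Gamma)}-\frac{\ln|S|}{\ln(m/\Gamma)}.
\]
Initially $\Phi=0$. Whenever we grow a set, it has at most $k\Gamma$ inliers by Lemma \ref{lemma:peel}, so $\Phi \leq 1$ at that moment.

Write $K'=K(k\Gamma,2\Lambda)$. We have $m/(k\Gamma^2) \geq \Gamma \cdot K'/(k\Gamma)$ and $m/\Gamma \geq K'$. So a growing step increases $\Phi$ by at least
\[
\frac{\ln(2\Gamma)+\ln(K'/k\Gamma)}{\ln(k\Gamma)}-\frac{\ln(2\Lambda)}{\ln K'}=\frac{\ln(2\Gamma)}{\ln(k\Gamma)},
\]
where the equality is the defining equation of $K'$. A shrinking step of type (b) does not decrease $\Phi$. A step of type (a) decreases it by at most $\ln 2/\ln(k\Gamma)$, and the next step is then a growing step. Hence $\Phi$ gains at least $\ln\Gamma/\ln(k\Gamma) \geq 1/h$ from one growing step to the next, and there are at most $h+1$ growing steps.

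After a growing step, the size is at most $2\Lambda m$. Each step of type (b) divides it by at least $m/\Gamma \geq \Gamma$. So at most $1+\ln(2\Lambda)/\ln\Gamma \leq h$ shrinking steps follow each growing step. The path has at most $(h+1)^2$ steps, a contradiction.
\end{proof}

\subsection{Additive approximation: one radius at a time}
Next we use flat sets to cover as many points as $V$ does at a given radius, up to an additive error in the count. The points that we cover may be quite different from those near $V$.

\begin{theorem} \label{thm:cover}
Fix $0<\eta \leq 1$ and an integer $c \geq 1$, and let $0<\eps \leq 1/10$. Let $P$ be a set of points, and let $s>0$ and $\rho \geq 2$ satisfy $|P| \leq \rho s$. Let $K_0$ be given by either of the following.
\begin{enumerate}
\item[(A)] $K_0=\max\{k^c,k\rho^{1/c}\}$.
\item[(B)] $K_0=K(k,\rho)$, provided that $\sum_{x \in P}\norm{x}^2 \leq \rho s$.
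\end{enumerate}
We can find $R \subseteq P$ of size at most $K_0(k\rho)^{\eta}\poly(1/\eps)$ such that, for any fixed subspace $V$ of dimension at most $k$, with probability at least $1-\zeta$,
\[
\left|\{x \in P : d(x,\linspan{R}) \leq (1+\eps)^3\}\right| \geq \left|\{x \in P : d(x,V) \leq 1\}\right|-s.
\]
The running time is $|P|\,d\poly(k\rho/\eps)\log(2/\zeta)$, multiplied in case (A) by $\log(2+\max_x\norm{x})$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Let $\xi>0$ be a small constant, depending on $\eta$ and $c$, and let $C$ be a large constant, depending on $\xi$ and $c$. Put $\Gamma=C(k\rho)^{\xi}/\eps^4$ and $\Lambda=\rho\Gamma$. Let
\[
m=\left\lceil 10\,\Gamma^{c+1}K_0\right\rceil \text{ in case (A)}, \qquad m=\left\lceil\Gamma^2K(k\Gamma,2\Lambda)\right\rceil \text{ in case (B)},
\]
and put $L=1500\log_2(10m\rho)/\eps$ and $q=\lceil 120m/(\eps L)\rceil$. We have $\log(m\rho)=O(\log\Gamma)$, with a constant independent of $C$, and $\eps^{-3} \leq \Gamma^{3/4}$. So for large $C$, the conditions on $\Gamma$ in \eqref{eq:gamma} and \eqref{eq:spectral} hold. In particular, $m \geq \Gamma \geq 100L$. The number $h$ in Theorem \ref{thm:flat} is at most $3+1/\xi$. By \eqref{eq:stable}, $m \leq K_0(k\rho)^{\eta/4}\,\Gamma^{O(c+1/\eta)}$, which is at most $K_0(k\rho)^{\eta/2}\poly(1/\eps)$ for small $\xi$.

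Say that a subspace \emph{covers} the points within distance $(1+\eps)^3$ of it. We build $R$ in rounds. Let $P'$ be the set of points that $\linspan{R}$ does not yet cover.

\emph{One trial.} Let $\beta \in [1/2\rho,1]$ be a power of $1/2$.
\begin{enumerate}
\item Draw $N=\lceil 4m/\beta\rceil \leq 10m\rho$ independent uniform points from $P'$.
\item In case (B), abort if their squared lengths add up to more than $100m\rho$. Otherwise, project them orthogonally to their top $\lfloor m/L\rfloor$ singular vectors. The sample then satisfies $\sum xx^T \preceq 100\rho L\,\Id \preceq \Lambda\,\Id$.
\item Repeatedly find and remove a flat set, using Theorem \ref{thm:warmup} in case (A) and Theorem \ref{thm:flat} in case (B), until at least $m$ points have been removed. Abort if a search fails. Let $Y$ be the set of removed points, without the projection.
\item Return $q$ independent uniform points of $Y$.
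\end{enumerate}

Let $b$ be the number of points of $P'$ within distance $1$ of $V$, and suppose that $b>s$. One of the allowed values of $\beta$ then satisfies $b/2<\beta|P'| \leq b$. We claim that for this value, with probability at least $1/2$, the span of the returned points covers at least $b/200$ points of $P'$.

The expected number of sample points within distance $1$ of $V$ is at least $4m$. So there are at least $2m$ of them, except with probability $e^{-m/2}$. After Step 2, they are within distance $1$ of the projection of $V$. In case (B), the expected sum of squared lengths is at most $(5m/\beta)\,\rho s/|P'| \leq 10m\rho$, so Step 2 aborts with probability at most $1/10$. Outside these two events, every search in Step 3 has $m$ inliers available and succeeds.

Now $m \leq |Y|<2m$. Adding the subspaces of the flat sets and the singular vectors of Step 2, we see that $Y$ lies within distance $(1+\eps)^2$ of a subspace of dimension at most $3m/L$. By Lemma \ref{lemma:sample} below, the expected fraction of $Y$ not covered in Step 4 is at most $(2/\eps)(3m/L)/q \leq 1/20$. So at least $m/2$ sample points are covered, except with probability $1/10$.

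To pass from the sample to $P'$, we use a sample compression argument \cite{LW86}. Note that $q \leq 240m/(\eps L) \leq m/(6\log_2N)$. Fix a $q$-tuple of positions in the sample and condition on the points in these positions. Suppose that their span covers less than a $\beta/100$ fraction of $P'$. Then the number of covered points in the other positions is binomial with mean at most $m/20$. By the Chernoff bound, it reaches $m/2-q \geq m/3$ with probability at most $2^{-m/3}$. There are $N^q \leq 2^{m/6}$ tuples. Hence, except with probability $2^{-m/6}$, every tuple whose span covers $m/2$ sample points also covers $\beta|P'|/100 \geq b/200$ points of $P'$. The four failure probabilities add up to less than $1/2$, which proves the claim.

\emph{All rounds.} We run $T=\lceil 200\ln\rho\rceil$ rounds, stopping early if $P'$ is empty. In each round, we make $\lceil\log_2(T/\zeta)\rceil$ trials for every $\beta$, and add to $R$ the output whose span covers the most points of $P'$. Let $D$ be the number of points of $P$ within distance $1$ of $V$, minus the number of points covered so far. Initially $D \leq \rho s$, and always $D \leq b$. So with probability at least $1-\zeta$, every round that starts with $D>s$ multiplies $D$ by at most $1-1/200$. Then $D \leq s$ at the end, and $|R| \leq Tq \leq Tm$.

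For the running time, write each sample in an orthonormal basis of its span. A trial then takes time $d\poly(k\rho/\eps)$, with the extra logarithmic factor in case (A). Counting the points that it covers takes time $|P|\,d\poly(q)$.
\end{proof}

The sampling lemma used above is a pointwise version of the leave-one-out lemmas of \cite{CGKLPW17,BK18}.

\begin{lemma} \label{lemma:sample}
Let $y_0,y_1,\dotsc,y_q$ be i.i.d.\ points from any distribution. For every subspace $U$ and every $\eps>0$,
\[
\Pr\Big(d(y_0,\linspan{y_1,\dotsc,y_q})>(1+\eps)\,d(y_0,U)\Big) \leq \frac{(1+1/\eps)\dim U}{q+1}.
\]
\end{lemma}
\begin{proof}
Let $h_j$ be the distance from $y_j$ to the span of the other $q$ points, and let $B=\{j : h_j>(1+\eps)\,d(y_j,U)\}$. The points $y_j$, $j \in B$, are linearly independent. Let $W$ be their span and let $u_j \in W$ be the dual basis. Then $\norm{u_j} \leq 1/h_j$ and $P_W=\sum_{j \in B}y_ju_j^T$, so
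\[
|B|-\dim U \leq \tr\big((\Id-P_U)P_W\big)=\sum_{j \in B}\inner{u_j}{(\Id-P_U)y_j} \leq \frac{|B|}{1+\eps}.
\]
Thus $|B| \leq (1+1/\eps)\dim U$ always. By symmetry, every index is equally likely to lie in $B$.
\end{proof}

\subsection{Multiplicative approximation}
We now combine the radii. It takes no more work to do this for a general loss. A \emph{loss of growth $p$} is a continuous nondecreasing function $M:[0,\infty) \rightarrow [0,\infty)$ with $M(0)=0$ and $M(tr) \leq t^pM(r)$ for all $t \geq 1$. We assume that $M$ can be evaluated and inverted, and we define $\cost$, $\OPT$ and $\OPT_0$ with $M(d(x_i,W))$ in place of $d(x_i,W)^p$.

\begin{lemma} \label{lemma:combine}
Fix $p \geq 1$, $\eta>0$, $C_0 \geq 1$ and an integer $c \geq 1$. Let $M$ be a loss of growth $p$, let $0<\eps,\delta<1$, and suppose we are given a subspace $W_0$ with $\sum_iM(d(x_i,W_0)) \leq C_0\,\OPT_0$. Let $K_1=\max\{k^c,k\delta^{-1/c}\}$. If $M(r)=r^p$ with $p \geq 2$, we may instead let $K_1=K(k,1/\delta)$. We can find a subspace $W$, spanned by $W_0$ and at most $K_1(k/\delta)^{\eta}\poly(1/\eps)$ input points, such that with probability at least $9/10$,
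\[
\cost(W) \leq (1+\eps)\,\OPT+\eps\delta\,\OPT_0.
\]
\end{lemma}
\begin{proof}
It suffices to prove the lemma with $O(\eps)$ and $O(\eta)$ in the conclusion, for $\eps \leq 1/10$ and $\eta \leq 1$. Project the points orthogonally to $W_0$, and let $V$ be the projection of an optimal subspace, so that $\cost(V) \leq \OPT$. We work with the projected points, and add $W_0$ back at the end. Put $E=\sum_iM(\norm{x_i})$. We may assume $E>0$. For a subspace $W$, let $F_W(t)$ be the number of points with $M(d(x_i,W))>t$. Then
\[
\cost(W)=\int_0^{\infty}(F_W(t)-z)_+\,dt \qquad \text{and} \qquad F_W(t) \leq E/t.
\]
Let $\gamma=\eps\delta/C_0$, $\tau=\gamma E/z$, $\kappa=(1+\eps)^{3p}$ and $\kappa'=(1+\eps)\kappa$. Write $G(t)=F_V(t/\kappa')$, so that $\int_0^{\infty}(G(t)-z)_+\,dt \leq \kappa'\,\OPT$. The subspace $W$ is spanned by the points chosen in the following two stages.

\emph{Large losses.} Let $H=\lceil\log_{1+\eps}(1/\gamma)\rceil$, $\rho=H/\gamma$ and $t_j=(1+\eps)^j\tau$. For $0 \leq j<H$, put
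\[
P_j=\{x_i : M(\norm{x_i})>t_j\} \qquad \text{and} \qquad s_j=\frac{\gamma E}{Ht_j}.
\]
Then $|P_j| \leq E/t_j=\rho s_j$. If $P_j$ is nonempty, then $r_j=\max\{r : M(r) \leq t_j\}$ is positive and finite. We apply Theorem \ref{thm:cover} to $P_j/r_j$, with $s=s_j$ and $\zeta=1/(100H)$. If $M(r)=r^p$ with $p \geq 2$, then case (B) is available, because the scaled points have length more than $1$ and so
\[
\sum_{x \in P_j}\norm{x/r_j}^2 \leq \sum_{x \in P_j}\norm{x/r_j}^p \leq E/t_j=\rho s_j.
\]
Points outside $P_j$ have loss at most $t_j$ for every subspace. So with probability at least $99/100$, we have $F_W(\kappa t_j) \leq F_V(t_j)+s_j$ for all $j$. This gives $F_W(t) \leq G(t)+s_j$ for $t \in [\kappa t_j,\kappa t_{j+1}]$, an interval of length $\kappa\eps t_j$. For $t \geq \kappa t_H \geq E/z$, we have $F_W(t) \leq z$. Therefore
\begin{equation} \label{eq:large}
\int_{\kappa\tau}^{\infty}(F_W(t)-z)_+\,dt \leq \int_{\kappa\tau}^{\infty}(G(t)-z)_+\,dt+\kappa\eps\gamma E.
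\end{equation}

\emph{Small losses.} Here we use adaptive sampling \cite{DV07,DP20} on a truncated loss. Define
\begin{align*}
A(W)&=\sum_{i=1}^n\min\{M(d(x_i,W)),\kappa\tau\}=\int_0^{\kappa\tau}F_W(t)\,dt,\\
B&=\sum_{i=1}^n\min\{\kappa'M(d(x_i,V)),\kappa\tau\}=\int_0^{\kappa\tau}G(t)\,dt.
\end{align*}
We run $T=\lceil\log_2(1/\gamma)\rceil$ rounds, stopping early if $A(W)=0$. In each round, we add to $W$ a sample of $\lceil 200kT/\eps^2\rceil$ points, drawn with probabilities proportional to their terms in $A(W)$. Call a point \emph{missed} if its distance to the span of the sample exceeds $1+\eps$ times its distance to $V$. By Lemma \ref{lemma:sample} and Markov's inequality, the missed points carry at most an $\eps$ fraction of $A(W)$, except with probability $1/(100T)$. The new term of any other point is at most its term in $B$. So the new value of $A$ is at most $B+\eps A(W)$. Initially $A \leq E$. Hence with probability at least $99/100$, we end with $A(W) \leq (1+2\eps)B+\gamma E$. Since $z\tau=\gamma E$, this gives
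\begin{equation} \label{eq:small}
\int_0^{\kappa\tau}(F_W(t)-z)_+\,dt \leq (1+2\eps)\left(\int_0^{\kappa\tau}(G(t)-z)_+\,dt+\kappa\gamma E\right)+\gamma E.
\end{equation}

Adding \eqref{eq:large} and \eqref{eq:small}, we get $\cost(W) \leq (1+2\eps)\kappa'\,\OPT+O(\gamma E)$, and $\gamma E \leq \eps\delta\,\OPT_0$. The number of chosen points is $HK_0(k\rho)^{\eta}\poly(1/\eps)+O(kT^2/\eps^2)$. Here $K_0 \leq \rho\delta K_1$ by \eqref{eq:stable}, and each of $H$, $T$ and $\rho\delta$ is at most $\log(2/\delta)\poly(1/\eps)$. This gives the stated bound.
\end{proof}

\begin{theorem} \label{thm:main}
Fix $p \geq 2$ and $\eta>0$. Given $x_1,\dotsc,x_n \in \R^d$, integers $k$ and $z$, and $0<\eps,\delta<1$, we can find a subspace $W$ of dimension at most
\[
K(k,1/\delta) \cdot (k/\delta)^{\eta} \cdot \poly(1/\eps)
\]
whose $\ell_p$ error over its nearest $n-z$ points satisfies, with probability at least $2/3$,
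\[
\cost(W) \leq (1+\eps)\,\OPT+\eps\delta\,\OPT_0.
\]
Under assumption \eqref{eq:assume}, this is at most $(1+2\eps)\,\OPT$. The running time is polynomial in the input size, $1/\eps$ and $1/\delta$. For $p=2$, it is $nd \cdot \poly(k/\eps\delta)$.
\end{theorem}
\begin{proof}
We need a $k$-dimensional subspace $W_0$ whose error over all the points is within a constant factor of $\OPT_0$. For $p=2$, Frequent Directions \cite{GP14} gives a factor $2$ in time $nd\poly(k)$. For $p>2$, the randomized polynomial-time algorithm of Deshpande, Tulsiani and Vishnoi \cite{DTV11} gives a factor depending only on $p$, for every $k$. Now apply Lemma \ref{lemma:combine}. Its running time is that of $H$ calls to case (B) of Theorem \ref{thm:cover} and $T$ rounds of sampling, which is $nd\poly(k/\eps\delta)$.
\end{proof}

\section{M-estimator subspace approximation with outliers}
Huber's loss and Tukey's biweight loss both have growth $2$, and $r^p$ has growth $p$. For a general loss, we have no bound on the squared lengths of the points, so we use shrinking alone. The initial subspace comes from the standard halving scheme for bi-criteria approximation (see \cite{FL11}).

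\begin{theorem} \label{thm:m-est}
Fix $p \geq 1$ and $\eta>0$. For every loss of growth $p$, the error guarantee of Theorem \ref{thm:main} can be achieved in time polynomial in the input size, $1/\eps$ and $1/\delta$, by a subspace spanned by at most
\[
k\exp\left(\sqrt{\ln k\,\ln(1/\delta)}\right) \cdot (k/\delta)^{\eta} \cdot \poly(1/\eps)+O(k\log n)
\]
input points.
\end{theorem}
\begin{proof}
Let $U$ attain $\OPT_0$, and let $v_1 \geq \dotsb \geq v_n$ be the losses of the points with respect to $U$. Keep a pool $P$, which initially contains all the points. Sample $32k$ uniform points from $P$. By Lemma \ref{lemma:sample} with $\eps=1$, with probability at least $1/2$, all but $|P|/8$ points of $P$ are at most twice as far from the span of the sample as from $U$. In that case, more than half of $P$ has loss at most $2^pv_{\lceil|P|/4\rceil}$. Among $O(\log n)$ such samples, take the one for which the $\lceil|P|/2\rceil$-th smallest distance is least. Add it to $W_0$, remove the nearest $\lceil|P|/2\rceil$ points from $P$, and repeat.

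Let $n_1,n_2,\dotsc$ be the sizes of the pools. With probability at least $9/10$, the total loss of $W_0$ is at most $2^p\sum_jn_jv_{\lceil n_j/4\rceil}$. If $v_{\lceil n_j/4\rceil}>t$, then $n_j \leq 4F_U(t)$, and the sizes $n_j$ with this property add up to at most $8F_U(t)$. Integrating over $t$ bounds the total loss by $2^{p+3}\,\OPT_0$. Also, $W_0$ is spanned by $O(k\log n)$ points.

Now let $y=\sqrt{\ln(1/\delta)/\ln k}$, with $y=\infty$ if $k=1$, and take $c=\lceil\min\{y,1/\eta\}\rceil$. Both $k^c$ and $k\delta^{-1/c}$ are at most $k\,\delta^{-\eta}\exp\sqrt{\ln k\ln(1/\delta)}$. Apply Lemma \ref{lemma:combine} and rescale $\eta$.
\end{proof}

\section{Affine subspace approximation with outliers}
An additive approximation for affine subspaces is stated in \cite{DP20}. In the bi-criteria setting, we get a multiplicative one, because our error bound needs no assumption on the input.

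\begin{theorem} \label{thm:affine}
Theorem \ref{thm:main} remains true when $\OPT$, $\OPT_0$ and assumption \eqref{eq:assume} refer to $k$-dimensional affine subspaces.
\end{theorem}
\begin{proof}
Every $k$-dimensional affine subspace lies in a linear subspace of dimension $k+1$. So the two linear optima for $k+1$ are at most the two affine optima for $k$. Apply Theorem \ref{thm:main} with $k+1$, and use \eqref{eq:stable} with $t=2$ to bound $K(k+1,1/\delta)$.
\end{proof}

\section{Lower bounds}
\subsection{The exponent is optimal}
We use Conjecture 1.5 of \cite{CDM17}, with the log-densities written as $\theta_0-1$ and $\theta_1-1$. Evidence for it includes Sherali--Adams integrality gaps \cite{CDM17} and lower bounds for low-degree polynomials \cite{DMW23}.

\begin{conjecture}[Hypergraph Dense versus Random] \label{conj:dvr}
Fix an integer $r$ and reals $1<\theta_0<\theta_1<r$, and let $k=\nu^{\Theta(1)}$ satisfy $k^{\theta_0} \leq \nu^{\theta_1/2}$. No polynomial-time algorithm distinguishes with high probability between the following $r$-uniform hypergraphs on $\nu$ vertices.
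\begin{itemize}
\item Random: every edge is present independently with probability $\nu^{\theta_1-r}$.
\item Dense: the hypergraph is arbitrary, and some $k$ vertices contain at least $k^{\theta_0}/r$ edges.
\end{itemize}
\end{conjecture}

\begin{theorem} \label{thm:lower}
Fix $p \geq 1$, $\theta \geq 2$, $0<\eta<1$ and $C \geq 1$, and let $\delta=k^{-\theta(\theta-1)}$, so that $K(k,1/\delta)=k^{\theta}$. Under Conjecture \ref{conj:dvr}, no randomized polynomial-time algorithm finds, with constant probability on every input satisfying \eqref{eq:assume}, a subspace of dimension at most $k^{\theta-\eta}$ and cost at most $C \cdot \OPT$.
\end{theorem}
\begin{proof}
Let $\theta_0=\theta-\eta/2$. Since $1<\theta_0<\theta$ and $\theta \geq 2$, we can choose $\theta_1>0$ with
\[
\max\{\theta_0^2,2\theta_0\}<\theta_1^2<\theta_0+\theta(\theta-1).
\]
Choose an integer $r>4\theta_1^2/(\theta_1-\theta_0)$. Put $k=\lfloor\nu^{1/\theta_1}\rfloor$ and $m=\lfloor k^{\theta_0}/r\rfloor$. The conjecture applies to these parameters.

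Let the given hypergraph have $n$ edges. In the random case, $m<n \leq \nu^{\theta_1}$ with high probability, so we answer ``dense'' if this fails. Otherwise, map each edge $e$ to $x_e=\mathbf{1}_e+\sigma f_e$. Here $\mathbf{1}_e$ is the indicator vector of $e$, the $f_e$ are new coordinate vectors, and $0<\sigma \leq 1$ is a rational constant chosen below. Let $z=n-m$.

We use the following fact. The squared distances from $t$ orthonormal vectors to a $j$-dimensional subspace add up to at least $t-j$. All our distances are at most $\sqrt{r+1}$. So if $m$ squared distances add up to $\Omega(m)$, then $\Omega(m)$ of them are $\Omega(1)$, and their $p$-th powers also add up to $\Omega(m)$.

Projecting onto the coordinates $f_e$ shows that any $m$ points have squared error at least $(m-k)\sigma^2$ with respect to any $k$-dimensional subspace. Thus $\OPT=\Omega(m)$, while the total error of any subspace is $O(n)$. Since $n/m=O(k^{\theta_1^2-\theta_0})=o(1/\delta)$, assumption \eqref{eq:assume} holds for large $\nu$. In the dense case, the coordinate subspace of the $k$ special vertices shows that $\OPT \leq m\sigma^p$.

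In the random case, let $u=\lfloor 3rm/4\rfloor$. The probability that some $u$ vertices contain $m$ edges is at most
\[
\left(\frac{e\nu}{u}\right)^{u}\left(\frac{e\,u^r\nu^{\theta_1-r}}{m}\right)^{m} \leq \left(O_r(1)\,(m/\nu)^{r/4}\,\nu^{\theta_1}\right)^{m}=o(1),
\]
by the choice of $r$. So with high probability, any $m$ edges cover more than $3rm/4$ vertices. At least $rm/2$ of these vertices are then covered only once, so at least $m/2$ of the edges have a private vertex. Project onto one private vertex of each such edge. The corresponding points become orthonormal, so their squared error with respect to any subspace of dimension at most $m/4$ is at least $m/4$. Hence every such subspace has cost at least $c_0m$, where $c_0>0$ depends only on $r$ and $p$.

Choose $\sigma$ with $C\sigma^p<c_0$. For large $\nu$, we have $k^{\theta-\eta} \leq m/4$. Run the algorithm repeatedly, and answer ``dense'' if it ever returns a subspace of dimension at most $m/4$ and cost below $c_0m$. This distinguishes the two cases.
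\end{proof}

Since $\theta$ is arbitrary, the same conjecture rules out bi-criteria solutions of dimension $\poly(k,\log(1/\delta))$.

\subsection{Weak coresets}
A bi-criteria algorithm may cover any points it likes. A weak coreset has to locate a good $k$-dimensional solution, and this is harder. The proof below uses a branch-and-prune argument of the kind introduced for selective sets \cite{Sel79}.

\begin{theorem} \label{thm:coreset}
Let $p=2$ and fix $0<\eta<1$. Suppose that a randomized algorithm runs in time polynomial in the input size and $1/\delta$, and that on every input satisfying \eqref{eq:assume} it returns, with constant probability, at most $\poly(k)\,\delta^{-1+\eta}$ input points whose span contains a subspace of dimension at most $k$ and cost at most $2\,\OPT$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
We decide whether a graph on $\nu$ vertices has a $q$-clique, where $3 \leq q \leq \nu$. Let $k=q-1$, $m=\binom{q}{2}$ and $\sigma=\nu^{-3}$.

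We first show how to prune a list of $t$ graphs, each with at most $\nu$ vertices. Let their disjoint union have $n$ edges. We may assume $n>m$, since otherwise a $q$-clique is easy to detect. For each edge $e=uv$, let $y_e=\mathbf{1}_u-\mathbf{1}_v$ and $x_e=y_e+\sigma f_e$, with new coordinates $f_e$ as before. Let $z=n-m$. Then $\OPT \geq (m-k)\sigma^2 \geq \sigma^2$, and the total error of any subspace is at most $3n$. So \eqref{eq:assume} holds with $\delta=\sigma^2/(3t\nu^2)$.

Suppose that some graph in the list has a $q$-clique. Then $\OPT \leq m\sigma^2$. Let $R$ be a successful output of the algorithm, let $V \subseteq \linspan{R}$ be the promised subspace, and let $T$ be its nearest $m$ edges. Then
\[
\sum_{e \in T}d(y_e,V)^2 \leq 2\sum_{e \in T}d(x_e,V)^2+2m\sigma^2 \leq 6m\sigma^2<\nu^{-2}.
\]
The matrix $\sum_{e \in T}y_ey_e^T$ is the Laplacian of a graph whose components have at most $\nu$ vertices, so its nonzero eigenvalues are at least $\nu^{-2}$. Therefore its rank is at most $k$. A set of $\binom{k+1}{2}$ edges whose Laplacian has rank at most $k$ is a $(k+1)$-clique. Moreover, $R$ contains an edge of the graph in which this clique lies. Otherwise, the points of $T$ would be orthogonal to $V$, and the cost would be at least $2m$.

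So we run the algorithm $O(\log\nu)$ times, ignore outputs that are too large, and keep only the graphs that some output touches. If the list had a graph with a $q$-clique, it still has one, except with probability $1/(3\nu)$. The new list has at most $\poly(\nu)\,t^{1-\eta}$ graphs. This is at most $t/2$ once $t \geq t_0$, for some $t_0=\poly(\nu)$.

Now start with the list containing only the given graph. In each round, replace every incomplete graph $G$ by $G-u$ and $G-v$, where $u$ and $v$ are nonadjacent. This does not change whether some graph has a $q$-clique. Prune whenever the list has at least $t_0$ graphs, so that it never has more than $2t_0$. After $\nu$ rounds all the graphs are complete, and we accept if one has at least $q$ vertices. This is a polynomial-time algorithm for Clique with one-sided error.
\end{proof}

\end{document}
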